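# The Exact Triggering Margin of Multivariable Newton Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based extremum seeking converges at a rate that does not depend on the unknown Hessian. This paper asks whether the same is true of the relative threshold that it tolerates under event triggering. For quadratic maps, we determine the exact threshold below which the triggering inequality guarantees stability. Optimized over all dithers, against Hessians of condition number $\kappa$ in $n$ variables, this margin is given by an explicit integral and has order $1/(\kappa\sqrt n)$. When errors come only from sample-and-hold, a Hessian-independent threshold exists, for matched demodulation, if and only if the gain matrix is scalar. We then move the inverse Hessian estimate from the demodulator to the dither, which makes the margin independent of the Hessian for every gain. With a scalar gain and any triggering norm, the best possible margin is the reciprocal of the projection constant of the dual norm. All results hold for the non-averaged closed loop.

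**Keywords:** Newton-based extremum seeking; Event-triggered control; Differential inclusions; Stability margins; Projection constants.

## 1. Introduction

Extremum seeking optimizes an unknown map by perturbing its input periodically and correlating the response with the perturbation. Its modern stability theory began with Krstić and Wang [6]. Gradient-based designs converge at a speed set by the unknown Hessian. Ghaffari, Krstić and Nešić [4] removed this dependence with a Riccati filter that estimates the inverse Hessian, so that each coordinate can be assigned its own rate.

Event-triggered control, in turn, refreshes an input only when the error since the last update exceeds a fraction $\rho$ of the current signal [14]. A large $\rho$ saves updates, and it is therefore important to know how large $\rho$ may be.

The two techniques were combined in [10] for the gradient method, and by Rodrigues, Oliveira, Krstić and Tabuada [12] for the multivariable Newton method. These works, and the co-design method of [7], impose the triggering inequality on averaged signals. Abdelgalil and Poveda [1] place a low-pass filter before the trigger and use hybrid averaging. The closest result to ours is the small-gain theorem of [11], which keeps the inequality on the measured signal. It concerns the gradient loop without washout and is local. For equal dither amplitudes, its sufficient condition requires $\rho<1/(64n\kappa^{5/2})$. Sufficient conditions for related biased estimates are also known in stochastic optimization [2]. To our knowledge, no exact margin is available for any of these extremum seeking loops.

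The appendix of [12] models the Newton loop as a differential inclusion, in which the error is any signal obeying the triggering inequality. In this paper we ask for which thresholds that inclusion is stable, and whether the trigger brings back the Hessian that the Riccati filter removed. Theorem 1 gives the exact margin. Theorem 2 optimizes it over all dithers and shows that a factor $\kappa$ is unavoidable. Theorem 3 shows that true sample-and-hold errors cause the same loss exactly when the assigned rates are unequal. It includes an example in which the triggering rule itself destabilizes the loop. A new loop, with a shaped dither, avoids the loss, and Theorem 4 gives its optimal margin in every norm.

**Notation.** The Euclidean and induced norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\kappa(H)=\|H\|\|H^{-1}\|$. The mean of a $2\pi$-periodic function is $\langle f\rangle$. With $T=2\pi/\omega$, the moving average of a signal is $\bar f(t)=\frac1T\int_{t-T}^tf$. Constants $c,c_i$ do not depend on the amplitude $a$, the offset $\varepsilon$, the radius $R$ or the frequency $\omega$ introduced below. Constants $C$, and those in $\mathcal O(\cdot)$, may depend on all data except $\omega$. No constant depends on time or on the particular solution.

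## 2. Review of Multivariable Newton-Based Extremum Seeking

Consider, for $n\ge2$, the map

$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),$$

where $Q^*$, $\theta^*\in\mathbb R^n$ and $H=H^\top>0$ are unknown. For maximization, replace $y$ by $-y$.

### 2.1 Probing and Demodulation Signals

**Assumption 1.** The *dither* consists of real trigonometric polynomials $S,M$ with values in $\mathbb R^n$, and $N$ with symmetric matrix values, such that

$$\langle S\rangle=\langle M\rangle=0,\qquad\langle MS^\top\rangle=I,\tag{1}$$

$$\langle N\rangle=\langle NS_i\rangle=0,\qquad\tfrac12\langle N\,S^\top XS\rangle=X\quad\text{for all }i\text{ and all }X=X^\top.\tag{2}$$

If the functions $1$, $S_i$, $S_iS_j$ ($i\le j$) are linearly independent, their dual basis supplies such an $N$. This is so whenever their degrees are distinct.

We call the dither *matched* if $M=\Sigma^{-1}S$, where $\Sigma=\langle SS^\top\rangle$. The signals of [4,12] are matched. We call it *sinusoidal* if $S_i(s)=\sin(\omega_i's+\varphi_i)$ and $M=2S$.

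### 2.2 The Standard Loop

Let $K=K^\top>0$, $a,\omega,\omega_r>0$ and $\Gamma(0)=\Gamma(0)^\top>0$. Consider

$$\begin{aligned}
\theta&=\hat\theta+aBS(\omega t),& z&=a^{-1}AM(\omega t)(y-\eta),\\
\dot{\hat\theta}&=-K(z+e),&\dot\Gamma&=\omega_r\big(\Gamma-a^{-2}AN(\omega t)A\,y\big).
\end{aligned}\tag{3}$$

Here $z$ is the signal sent to the actuator and $e$ is the transmission error. The estimation error is $x=\hat\theta-\theta^*$. The *standard loop* has

$$(A,B)=(\Gamma,I).$$

With $\eta\equiv0$ it is the loop of [12]. In that case $z$ contains a carrier of size $|Q^*|/a$, which a relative error can turn into a bias. Unless stated otherwise, we remove the carrier with the washout $\eta=\bar y$, setting $y(t)=y(0)$ for $t<0$.

## 3. Event-Triggered Newton-Based Extremum Seeking with a Shaped Dither

### 3.1 The Shaped Loop

The *shaped loop* is (3) with

$$(A,B)=(I,\Gamma).$$

The inverse Hessian estimate now multiplies the perturbation, so the probing is widest along flat directions. The filter becomes $\dot\Gamma=\omega_r(\Gamma-a^{-2}Ny)$. It contains no matrix product, because the map itself supplies the Riccati term $\Gamma H\Gamma$. Both loops have $AB=BA=\Gamma$, and for $e=0$ they have the same average system, up to a bias of order $a$.

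### 3.2 Event-Triggering Mechanism

Let $\rho,\varepsilon>0$. The threshold $\rho$ is the ratio $\sigma/\alpha$ of [12]. As in [11], an offset $\varepsilon$ is included because $z$ passes through zero.

**Definition 1.** A solution of (3) is *admissible* if $e$ is measurable and

$$\|e(t)\|\le\rho\|z(t)\|+\varepsilon\quad\text{for all }t.\tag{4}$$

It is *held* if, in addition, $z+e=z(t_k)$ on $[t_k,t_{k+1})$ for a locally finite set of update times $0=t_0<t_1<\cdots$. It is *triggered* if these times are given by

$$t_{k+1}=\inf\{t>t_k:\ \|z(t_k)-z(t)\|>\rho\|z(t)\|+\varepsilon\}.\tag{5}$$

Held solutions allow early updates. Admissible solutions also allow quantization and other errors within the tolerance. Any proof that uses only (4) applies to all of them.

**Definition 2.** A class of solutions is *stable with rate $\lambda>0$* if, for each $\Gamma(0)$, there is $c$ with the following property. For all $a,\varepsilon,r>0$ there are $C,\omega_0$ such that every solution in the class with $\|x(0)\|\le r$ and $\omega\ge\omega_0$ satisfies

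$$\|x(t)\|\le c\big(\exp(-\lambda t)\|x(0)\|+a+\varepsilon\big)+C/\omega\tag{6}$$

throughout its domain.

The class is *unstable* if there is $c$ with the following property. For all $a,\varepsilon,R>0$ and all sufficiently large $\omega$, some solution in the class with $\Gamma(0)=H^{-1}$ and $\|x(0)\|\le c(a+\varepsilon)$ leaves the ball $\|x\|\le R$.

The two properties exclude each other. While $(x,\Gamma)$ is bounded, $z$ is Lipschitz in time, so (5) has a positive minimum inter-event time, which depends on $\omega$. By Lemma 1 below, stable triggered solutions are therefore defined for all $t\ge0$ and free of Zeno behavior.

### 3.3 Average Closed-Loop System

Define

$$Z(s)=\begin{cases}H^{-1}M(s)S(s)^\top H&\text{for the standard loop},\\ M(s)S(s)^\top&\text{for the shaped loop},\end{cases}$$

so that $\langle Z\rangle=I$, and let

$$\Gamma_{\rm av}(t)=\big(H+\exp(-\omega_rt)(\Gamma(0)^{-1}-H)\big)^{-1}.$$

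For $t\ge T$, every solution satisfies exactly

$$\dot{\bar x}=-K(\bar z+\bar e).\tag{7}$$

The next lemma takes the place of the general averaging theorem for inclusions [9].

**Lemma 1.** Fix $R$ and let $\omega$ be sufficiently large. As long as an admissible solution has remained in $\|x\|\le R$, one has $\dot x=\mathcal O(1)$ and $\Gamma=\Gamma_{\rm av}+\mathcal O(T)$. Moreover, for $t\ge3T$ and $\tau\in[t-2T,t]$,

$$z(\tau)=AM(\omega\tau)\psi(\omega\tau)+\mathcal O(T),\qquad\psi=S^\top BH\bar x(t)+aq,\tag{8}$$

where $A,B$ are evaluated at $\Gamma_{\rm av}(t)$ and $q=\frac12S^\top BHBS-\frac12\langle S^\top BHBS\rangle$. Consequently,

$$\|z(\tau)-Z(\omega\tau)\bar x(t)\|+\varepsilon\le\Delta(t):=c_0\exp(-\omega_rt)\|\bar x(t)\|+c_1a+\varepsilon+CT,\tag{9}$$

with $c_0=0$ if $\Gamma(0)=H^{-1}$.

*Proof:* Put $X=\Gamma^{-1}$. Let $\mathcal C$ be a compact neighborhood, within the positive definite matrices, of the segment joining $X(0)$ to $H$. While $X\in\mathcal C$ and $\|x\|\le R$, the signals $y,\eta,z,e,\dot x,\dot X$ are $\mathcal O(1)$. Hence $x$ and $\Gamma$ may be frozen over any interval of length $3T$, on which

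$$y=Q(\theta^*+x)+aS^\top BHx+\tfrac{a^2}2S^\top BHBS+\mathcal O(T).\tag{10}$$

Now $\dot X=\omega_r(-X+a^{-2}XANAX\,y)$. By (2), (10) and $AB=BA=\Gamma$,

$$\dot{\bar X}=\omega_r(H-\bar X)+\mathcal O(T),\qquad t\ge T.$$

This linear equation is exponentially stable, so $X=\Gamma_{\rm av}^{-1}+\mathcal O(T)$ uniformly in time. For small $T$, $X$ therefore cannot reach the boundary of $\mathcal C$.

Subtracting from (10) its mean over a period gives (8). Finally, (9) follows from $\|\Gamma_{\rm av}-H^{-1}\|\le c\exp(-\omega_rt)$. ∎

**Lemma 2.** Suppose that there is a norm $W$ such that, in the setting of Lemma 1, the solutions of a class satisfy

$$\tfrac{d}{dt}W(\bar x)\le-\lambda W(\bar x)+c\Delta$$

for almost all $t\ge3T$ with $\bar x\ne0$. Then the class is stable with rate $\lambda$.

*Proof:* The Lipschitz function $W(\bar x)$ has zero derivative almost everywhere on its zero set, so the inequality holds there too. Since $\exp(-\omega_rt)$ is integrable, Grönwall's inequality gives (6) until the solution leaves the ball, with $c\ge1$ independent of $R$. Take $R=c(r+a+\varepsilon)+1$ and $\omega>C$. Then the solution never leaves the ball. ∎

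The average model of [12] takes $\|\bar e\|\le\rho\|\bar x\|$, which bounds the error by the norm of the mean of $z$. Averaging (4) yields only the mean of the norm of $z$. The largest ratio of the two is

$$\mu=\max_{\|v\|=1}\langle\|Zv\|\rangle.$$

Thus $\mu=\mu(H)$ for the standard loop and $\mu=\mu(I)$ for the shaped loop, where

$$\mu(H)=\max_{\|v\|=1}\big\langle\|H^{-1}M\|\,|S^\top Hv|\big\rangle.\tag{11}$$

## 4. Stability Analysis

### 4.1 The Exact Margin

Theorem 1 shows that $1/\mu$ is the critical threshold, whatever the gain. We call it the *margin*.

**Theorem 1.** Consider either loop, with any $K=K^\top>0$.

(a) If $\rho\mu<1$, the admissible solutions are stable with rate $\lambda_{\min}(K)(1-\rho\mu)$.

(b) If $\rho\mu>1$, they are unstable. A memoryless error $e=-\rho\|z\|v$, with a fixed unit vector $v$, suffices. If $S$ and $M$ are odd, as in [12], this remains true with $\eta\equiv0$.

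In particular, the margin of the shaped loop and its rate in (a) do not depend on $H$.

*Proof:* The two statements are proved in turn.

*A. Stability.* By (4) and (9), $\bar z+\bar e=\bar x+d$ with

$$\|d\|\le\rho\mu\|\bar x\|+(1+\rho)\Delta.$$

For $W^2=\bar x^\top K^{-1}\bar x$, equation (7) gives

$$W\dot W=-\bar x^\top(\bar x+d)\le-(1-\rho\mu)\|\bar x\|^2+(1+\rho)\Delta\|\bar x\|.$$

Since $\lambda_{\min}(K)W^2\le\|\bar x\|^2\le\lambda_{\max}(K)W^2$, Lemma 2 applies.

*B. Instability.* The function $p(x)=\langle\|Zx\|\rangle$ is a norm. Choose a unit vector $v$ with $p(v)=\mu$. A supporting functional of $p$ at $v$ gives a vector $\ell$ with

$$\ell^\top v=1,\qquad p(x)\ge\mu\,\ell^\top x\quad\text{for all }x.$$

The quantity $\rho\mu\,\ell^\top(K+\lambda I)^{-1}Kv$ exceeds $1$ at $\lambda=0$ and tends to $0$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $1$, and put $w=(K+\lambda I)^{-1}\ell$. Then

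$$w^\top K=\ell^\top-\lambda w^\top,\qquad\rho\,w^\top Kv=1/\mu.$$

Take $e=-\rho\|z\|v$ and $\Gamma(0)=H^{-1}$. The closed loop is locally Lipschitz, so its solution continues while it is bounded. By (7) and (9),

$$\begin{aligned}
\tfrac d{dt}w^\top\bar x&=-w^\top K\bar z+\overline{\|z\|}/\mu\\
&\ge\lambda w^\top\bar x-\ell^\top\bar x+p(\bar x)/\mu-c\Delta\ \ge\ \lambda w^\top\bar x-c\Delta.
\end{aligned}\tag{12}$$

For large $\omega$, $c\Delta\le c_2(a+\varepsilon)$. Start from $x(0)=2c_2(a+\varepsilon)w/(\lambda\|w\|^2)$. Then $w^\top\bar x$ grows exponentially until $x$ leaves the ball.

Finally, let $\eta\equiv0$ and let $S,M$ be odd. The proof of (8) is unchanged, except that $\psi$ gains a term independent of the phase. Hence $z=Z\bar x+f+\mathcal O(T)$, where $Z\bar x$ is even and $f$ is odd in the phase. Therefore $\langle f\rangle=0$ and

$$\langle\|Z\bar x+f\|\rangle=\tfrac12\big\langle\|Z\bar x+f\|+\|Z\bar x-f\|\big\rangle\ge p(\bar x).$$

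So (12) holds with $\mathcal O(T)$ in place of $c\Delta$. ∎

**Remark 1.** The gradient loop is (3) with $A=B=I$, $K=kI$ and no Riccati filter. In the variable $Hx$, relations (7) and (9) are those of the shaped loop with gain $kH$. Its exact margin, with washout, is thus $1/\mu(I)$. The proof also covers $A=B=\Gamma^{1/2}$, which is the scaling used in Hessian-aware zeroth-order methods [16]. That choice has margin $1/\mu(H^{1/2})$, and so it does not remove the Hessian.

### 4.2 The Best Dither for an Unknown Hessian

Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb R^n$, and define

$$\Lambda_n(\kappa)=n\,\mathbb E\big[|\xi_1|\,\vartheta(\xi_1)\big],\qquad\vartheta(t)=\sqrt{t^2+\kappa^2(1-t^2)}.$$

For a given dither, let

$$\beta=\min_{\|u\|=\|v\|=1}\langle|v^\top M|\,|u^\top S|\rangle.$$

By (1), both factors are nonzero trigonometric polynomials, so $\beta>0$.

**Theorem 2.** For every $\kappa\ge1$,

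$$\inf_{\text{dithers}}\ \sup_{\kappa(H)\le\kappa}\mu(H)=\Lambda_n(\kappa).\tag{13}$$

For every dither and every $H$,

$$\max\{\Lambda_n(1),\ \beta\kappa(H)\}\le\mu(H)\le\kappa(H)\mu(I).\tag{14}$$

For sinusoidal dithers, $\mu(H)\le\|H\|\|H^{-1}\|_F\le\sqrt{1+(n-1)\kappa(H)^2}$.

*Proof:* We prove the two inequalities in (13), and then the remaining bounds.

*A. Lower bound.* For a unit vector $u$, let

$$H_u=I+(\kappa-1)uu^\top.\tag{15}$$

Taking $v=u$ in (11), and writing $m=M/\|M\|$ where $M\ne0$, we obtain

$$\mu(H_u)\ge\big\langle\|M\|\,|u^\top S|\,\vartheta(u^\top m)\big\rangle.$$

Set $u=\xi$ and fix the phase. The vector $\xi'=2(m^\top\xi)m-\xi$ is also uniform, and it satisfies

$$m^\top\xi'=m^\top\xi,\qquad|\xi^\top S|+|\xi'^\top S|\ge2|m^\top\xi|\,|m^\top S|.$$

The expectation of the integrand is therefore at least $|M^\top S|\Lambda_n(\kappa)/n$. Since $\langle M^\top S\rangle=n$, some $u$ has $\mu(H_u)\ge\Lambda_n(\kappa)$.

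*B. Upper bound.* Let $S$ be a measurable function of the phase with the law of $\xi$, and let $M=nS$. This pair satisfies (1). Given $H$ with $\kappa(H)\le\kappa$ and a unit vector $v$, put

$$u=Hv/\|Hv\|,\qquad G=\|Hv\|^2H^{-2}.$$

Then $u^\top Gu=1$ and $G\le\kappa^2I$. The mean in (11) equals $n\,\mathbb E\big[|u^\top\xi|\sqrt{\xi^\top G\xi}\,\big]$.

Write $\xi=tu+\zeta$ with $\zeta\perp u$, and average over the symmetry $t\mapsto-t$. By concavity of the square root, the mean is at most

$$n\,\mathbb E\Big[|t|\sqrt{t^2+\zeta^\top G\zeta}\,\Big]\le\Lambda_n(\kappa).$$

By Lemma 4 in Appendix B, this pair is an $L^2$ limit of dithers. By the Cauchy–Schwarz inequality, (11) is continuous in $(S,M)\in L^2$, uniformly over $\kappa(H)\le\kappa$. This proves (13).

*C. Remaining bounds.* Part A used only (1). Applied with $\kappa=1$ to the pair $(HS,H^{-1}M)$, it gives $\mu(H)\ge\Lambda_n(1)$.

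If $v_0$ is a unit eigenvector for the smallest eigenvalue of $H$, then $\|H^{-1}M\|\ge\|H^{-1}\||v_0^\top M|$. Hence

$$\big\langle\|H^{-1}M\|\,|S^\top g|\big\rangle\ge\beta\|H^{-1}\|\|g\|\quad\text{for all }g,\tag{16}$$

and $\mu(H)\ge\beta\kappa(H)$. The upper bound in (14) follows from $\|H^{-1}M\|\le\|H^{-1}\|\|M\|$.

For sinusoidal dithers, $\langle\|H^{-1}M\|^2\rangle=2\|H^{-1}\|_F^2$ and $\langle(S^\top Hv)^2\rangle=\|Hv\|^2/2$. The Cauchy–Schwarz inequality gives the last claim. ∎

The density of $\xi_1$ is proportional to $(1-t^2)^{(n-3)/2}$. Direct integration gives

$$\Lambda_2(\kappa)=\frac2\pi\Big(\kappa+\frac{\operatorname{arccosh}\kappa}{\sqrt{\kappa^2-1}}\Big),\qquad\Lambda_3(\kappa)=\kappa+\frac1{\kappa+1}.$$

It also gives $n\,\mathbb E\big[|\xi_1|\sqrt{1-\xi_1^2}\,\big]=(n-1)\mathbb E|\xi_1|$. Comparison with a Gaussian vector shows that $\mathbb E|\xi_1|\ge\sqrt{2/(\pi n)}$. By convexity of the norm in $\mathbb R^2$,

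$$\Lambda_n(\kappa)\ge\sqrt{1+\kappa^2(n-1)^2(\mathbb E|\xi_1|)^2}\ge\sqrt{\big(1+(n-1)\kappa^2\big)/\pi}.$$

Thus the best worst-case margin of the standard loop has order $1/(\kappa\sqrt n)$, and sinusoids attain it within a factor $\sqrt\pi$.

With sinusoids, the shaped loop has margin at least $1/\sqrt n$ for every $H$. With suitable dithers its margin approaches $1/\Lambda_n(1)$. By (14), the standard loop cannot exceed that value even if its dither is chosen with knowledge of $H$.

### 4.3 Sample-and-Hold Errors

The error used in Theorem 1(b) does not come from a zero-order hold. The next theorem determines when this matters. Let $M_\infty=\max_s\|M(s)\|$.

**Theorem 3.** Consider the standard loop.

(a) Let the dither be matched, $K=kI$ and $\rho<1$. For every $H$, the held solutions are stable with the Hessian-independent rate $k\gamma^2$, where
$$\gamma=\frac{(1-\rho)\beta}{M_\infty\|\Sigma\|^{1/2}}.$$

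(b) Let the dither be arbitrary, and let $K$ not be a multiple of $I$. There are $L>0$ and a unit vector $u$ such that the held solutions are unstable for the Hessian (15) whenever $\rho\le1$ and $\kappa\ge L/\rho$.

(c) Let $n=2$, $K=\operatorname{diag}(K_1,K_2)$ with $K_1>K_2$, and
$$S(s)=\big(\sin(2s+\tfrac\pi4),\ \sin(3s-\tfrac\pi4)\big)^\top,\qquad M=2S.$$
There are $\rho_0,L>0$ such that the *triggered* solutions are unstable for the Hessian (15), with $u=(1,1)^\top/\sqrt2$, whenever $\rho\le\rho_0$ and $\kappa\ge L/\rho$.

By Theorem 1 and (14), the order $1/\kappa$ of the thresholds in (b) and (c) is sharp.

*Proof:* Part A proves (a). Part B gives an instability criterion, which Parts C and D verify for (b) and (c).

*A. Scalar gains.* We apply to the held samples the rank-one sign structure that [11] uses for the unsampled gradient loop.

Fix $t\ge3T$, and put $g=H\bar x(t)$ and $h=z+e$. The function $\psi$ in (8) has zero mean, so it has a zero. Hence $\|z(\tau_0)\|\le CT$ for some $\tau_0\in[t-2T,t-T]$.

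For $\tau\in[t-T,t]$, let $\tau^-$ be the later of $\tau_0$ and the last update time not exceeding $\tau$. Either $h(\tau)=z(\tau^-)$, or $\tau^-=\tau_0$ and $h(\tau)=h(\tau_0)$. In the second case, (4) shows that $h(\tau)$ is within $CT+\varepsilon$ of $z(\tau^-)$. In both cases, (9) gives

$$\|h(\tau)-H^{-1}M(\omega\tau^-)\phi(\tau)\|\le2\Delta,\qquad\phi(\tau):=S(\omega\tau^-)^\top g.\tag{17}$$

Let $W^2=g^\top\Sigma g$. Since $\Sigma M=S$, equations (7) and (17) imply

$$W\dot W=-k\,g^\top\Sigma H\bar h\le-k\,\overline{\phi^2}+c\Delta W.$$

By (4), $\|h\|\ge(1-\rho)\|z\|-\varepsilon$. Average this inequality, using (17) on the left and (9), (16) on the right:

$$\|H^{-1}\|M_\infty\overline{|\phi|}\ge(1-\rho)\beta\|H^{-1}\|\|g\|-3\Delta.$$

The factor $\|H^{-1}\|$ cancels from the main terms, leaving $\overline{|\phi|}\ge\gamma W-c\Delta$. Therefore

$$\overline{\phi^2}\ge2\gamma W\,\overline{|\phi|}-\gamma^2W^2\ge\gamma^2W^2-c\Delta W,$$

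and Lemma 2 applies.

*B. An instability criterion.* For a unit vector $u$, put

$$P=I-uu^\top,\qquad F=(u^\top S)PM.$$

By (1), $F$ is nonzero and $\langle F\rangle=Pu=0$. Let $J$ be a closed arc of the phase circle, or the whole circle, and define

$$D_J=\big\langle\mathbf 1_J\,\|F\|\,F'/\|F'\|\big\rangle.\tag{18}$$

Generate the updates by (5), with $\rho$ replaced by $\rho\mathbf 1_J(\omega t)$. The resulting solutions are held, and they are triggered when $J$ is the whole circle. We claim that if

$$\nu:=u^\top KD_J>0,\tag{19}$$

then there are $\rho_0,L$ such that these solutions are unstable for $H_u$ whenever $\rho\le\rho_0$ and $\kappa\ge L/\rho$.

Take $\Gamma(0)=H_u^{-1}$ and put $\chi=u^\top\bar x(t)$. Since $H_u=P+\kappa uu^\top$ and $H_u^{-1}=P+uu^\top/\kappa$, equation (8) gives, for large $\omega$,

$$\|z(\tau)-\kappa\chi F(\omega\tau)\|\le c_3(\|\bar x(t)\|+\kappa a),\qquad\tau\in[t-T,t].\tag{20}$$

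Here $c_3\ge1$ depends only on the dither.

Let $\delta=\nu/(8\|K\|)$, and let $\rho_0\le\delta$ be given by Lemma 3 in Appendix A. Set

$$m=2+2\|KD_J\|/\nu,\qquad L=c_3(m+1)/\rho_0,$$

$$\mathcal K=\{x:\|x\|\le m\,u^\top x\},\qquad\mathcal R=\{x\in\mathcal K:u^\top x\ge L(a+\varepsilon)/\rho\}.$$

Suppose that $\bar x(t)\in\mathcal R$. By (20) and $\kappa\ge L/\rho$, on $[t-T,t]$ we have

$$\|z/(\kappa\chi)-F\|\le c_3(m/\kappa+\rho/L)\le\rho_0\rho,\qquad\varepsilon/(\kappa\chi)\le\rho_0\rho.$$

Since $\langle F\rangle=0$, it follows that $\|\bar z\|\le\delta\rho\kappa\chi$. Lemma 3, applied to $z/(\kappa\chi)$, gives $\|\bar e+\frac12\rho\kappa\chi D_J\|\le\delta\rho\kappa\chi$. Thus, by (7),

$$\dot{\bar x}=\rho\kappa\chi\,b,\qquad\|b-\tfrac12KD_J\|\le\nu/4.$$

Hence $u^\top b\ge\nu/4$ and $\|b\|<m\nu/4$. So $\dot{\bar x}$ belongs to the convex cone $\mathcal K$, and $\dot\chi\ge\nu\rho\kappa\chi/4$.

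Start from $x(0)=2L(a+\varepsilon)u/\rho$. For large $\omega$, $\bar x(3T)$ is an interior point of $\mathcal R$. Adding an element of $\mathcal K$ to an interior point of $\mathcal R$ gives another interior point. Therefore $\bar x$ stays in $\mathcal R$, and $\chi$ grows exponentially until $x$ leaves the ball. This proves the claim.

*C. Proof of (b).* Choose $u$ that is not an eigenvector of $K$, so that $PKu\ne0$. Then $u^\top KF=(u^\top S)(PKu)^\top M$ is a nonzero trigonometric polynomial with zero mean. Its derivative is positive on some arc $J$, and (19) holds for that arc. To include $\rho_0<\rho\le1$, generate the updates with threshold $\rho_0$ and replace $L$ by $L/\rho_0$.

*D. Proof of (c).* The functions $1,S_i,S_iS_j$ have the distinct degrees $0,2,3,4,5,6$, so $N$ exists. Let $J$ be the whole circle. Then $F=f\,(1,-1)^\top/\sqrt2$, where

$$f=S_1^2-S_2^2=\tfrac12(\sin4s+\sin6s),\qquad\nu=\tfrac12(K_1-K_2)\langle|f|\operatorname{sgn}f'\rangle.$$

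With $w=\cos2s$, we have $2f=p_2(w)\sin2s$ and $f'=p_3(w)$, where

$$p_2=4w^2+2w-1,\qquad p_3=12w^3+4w^2-9w-2.$$

The roots of $p_3$ lie in $(-1,-0.9)$, $(-0.5,0)$ and $(0.5,1)$. They are separated by the roots $(-1\pm\sqrt5)/4$ of $p_2$. Using the primitive $\Phi=\frac43w^3+w^2-w$ of $p_2$,

$$\begin{aligned}
2\pi\langle|f|\operatorname{sgn}f'\rangle&=\int_{-1}^1p_2\operatorname{sgn}(p_2p_3)\,dw\\
&=\Phi(1)+\Phi(-1)+2\sum_{p_2(w)=0}\Phi(w)-2\sum_{p_3(w)=0}\Phi(w).
\end{aligned}$$

By Newton's identities, the first three power sums of the roots are $-\frac12,\frac34,-\frac12$ for $p_2$, and $-\frac13,\frac{29}{18},-\frac{31}{108}$ for $p_3$. The last expression therefore equals

$$2+\frac76-\frac{253}{81}=\frac7{162}>0,$$

and (19) holds. ∎

### 4.4 Arbitrary Triggering Norms

Let $E=(\mathbb R^n,\|\cdot\|_E)$ be any normed space, with dual $E^*$. The absolute projection constant of a finite-dimensional normed space $Y$ has the standard description [15]

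$$\Pi(Y)=\inf\{\|U\|\|V\|:\ U:Y\to\ell_\infty^p,\ V:\ell_\infty^p\to Y,\ VU=I,\ p\in\mathbb N\}.$$

**Theorem 4.** Let $K=kI$, and use $\|\cdot\|_E$ in (4) and (11), calling the latter quantity $\mu_E(H)$. Then Theorem 1 holds with $\mu_E$ in place of $\mu$. Moreover,

$$\inf_{\text{dithers}}\mu_E(I)=\Pi(E^*),$$

and $\mu_E(H)\ge\Pi(E^*)$ for every dither and every $H$. Thus the supremum of the margins of the shaped loop is $1/\Pi(E^*)$, and no standard loop exceeds it.

*Proof:* In Part A of the proof of Theorem 1, use $W=\|\bar x\|_E$. From $\dot{\bar x}=-k(\bar x+d)$ and the triangle inequality, $\dot W\le-kW+k\|d\|_E$ almost everywhere, so Lemma 2 applies. Part B holds for any norm.

Transposition shows that $\Pi(E^*)$ is the infimum of $\|U\|\|V\|$ over $U:E\to\ell_1^p$ and $V:\ell_1^p\to E$ with $VU=I$. If $U$ has rows $s_j^\top$ and $V$ has columns $m_j$, then

$$\|V\|=\max_j\|m_j\|_E,\qquad\|U\|=\max_{\|v\|_E=1}\sum_j|s_j^\top v|.$$

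Discard zero columns, normalize the others, and rescale the rows to keep $VU=I$. This does not increase the product. Hence

$$\Pi(E^*)=\inf\Big\{\max_{\|v\|_E=1}\sum_{j=1}^p\|m_j\|_E|s_j^\top v|:\ \sum_{j=1}^pm_js_j^\top=I\Big\}.\tag{21}$$

Given a dither and $H$, take $m_j=H^{-1}M(2\pi j/p)/p$ and $s_j=HS(2\pi j/p)$. For large $p$ the constraint in (21) holds exactly, because $MS^\top$ is a trigonometric polynomial. The Riemann sums converge uniformly in $v$, so $\mu_E(H)\ge\Pi(E^*)$.

Conversely, given a decomposition in (21), let $(S,M)$ take the values $\pm(s_j,p\,m_j)$ on $2p$ equal arcs. This pair satisfies (1), and its $\mu_E(I)$ equals the maximum in (21). Lemma 4 and continuity in $L^2$ complete the proof. ∎

Known facts about projection constants now become statements about triggers. In every norm the optimal margin is at least $1/\sqrt n$, by the Kadec–Snobar bound $\Pi\le\sqrt n$ [15]. In two variables it is at least $3/4$, because $\Pi\le4/3$ [3]. Since $\Pi(Y)=1$ exactly when $Y$ is isometric to $\ell_\infty^n$ [8], thresholds arbitrarily close to $1$ are achievable exactly when $E$ is isometric to $\ell_1^n$. For the Euclidean norm, $\Lambda_n(1)$ is the classical constant of [5,13], and the case $\kappa=1$ of (13) is equivalent to that computation.

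## 5. Numerical Example

We evaluate the bounds for the data of [12]:

$$H=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad S=(\sin s,\ \sin7s)^\top,\qquad K=I,\qquad\rho=0.9375.$$

The eigenvalues of $H$ are $110$ and $10$, with eigenvectors $(3,1)^\top$ and $(1,-3)^\top$. Theorem 2 gives $\mu(H)\le\sqrt{122}$. The argument for (16) gives

$$\mu(H)\ge\tfrac{11}5\langle|f|\rangle,\qquad f=3S_1^2-8S_1S_2-3S_2^2.$$

Here $|f|\le8$ and $\langle f^2\rangle=73/4$, so $\langle|f|\rangle\ge73/32$ and $\mu(H)>5$.

The margin of the standard loop therefore lies between $0.09$ and $0.2$. With the same dither, the margin of the shaped loop lies between $1/\sqrt2\approx0.707$ and $\pi/4\approx0.785$.

At $\rho=0.9375$ the admissible solutions of the standard loop are unstable, with or without washout. No argument based on (4) alone can justify this tuning. However, the gain is scalar. With the washout and the offset in place, Theorem 3(a) shows that the same threshold is safe under sample-and-hold for every Hessian.

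## 6. Conclusions

A relative trigger brings the Hessian back into standard Newton-based extremum seeking. The triggering inequality guarantees stability up to the threshold $1/\mu(H)$ and not beyond it, and no choice of dither avoids a worst-case loss proportional to the condition number. Under pure sample-and-hold with matched demodulation, the loss disappears exactly when all assigned rates are equal. Shaping the dither with the inverse Hessian estimate removes it for all gains and all admissible errors.

Only the margin and the rate are claimed to be independent of the Hessian. The constants in (6) and the required frequency may depend on it. Loops that low-pass filter the demodulated signal before the trigger, such as those of [1], are not covered. For non-scalar gains and the zero-phase dithers of [12], Theorem 3(b) uses some early updates. Whether rule (5) alone can destabilize that case remains open.

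## Appendix

### A. Mean of the Sampling Error

**Lemma 3.** Let $F$ be a nonconstant vector trigonometric polynomial, and let $J$ and $D_J$ be as in (18). Given $\delta>0$, every sufficiently small $\rho_0\in(0,1)$ has the following property.

Let $0<\rho\le\rho_0$ and $0<\varepsilon'\le\rho_0\rho$. Let $f$ be continuous on a closed interval $\mathcal I$ of length $2\pi$, with $\|f-F\|\le\rho_0\rho$. Sample and hold $f$ by rule (5) with tolerance $\rho\mathbf 1_J\|f\|+\varepsilon'$, starting from any held value within this tolerance. Then the error $e$ satisfies

$$\Big\|\frac1{2\pi}\int_{\mathcal I}e\,ds+\frac\rho2D_J\Big\|\le\delta\rho.$$

*Proof:* There are finitely many updates, since $\varepsilon'>0$ and $f$ is uniformly continuous. Everywhere $\|e\|\le(\max\|F\|+2)\rho$, and outside $J$ we have $\|e\|\le\rho_0\rho$.

Remove from the circle open arcs around the finitely many zeros of $F'$ and the endpoints of $J$. Choose them so short that they contribute at most $\delta\rho/2$ to the expression being estimated. What remains of $J$ meets $\mathcal I$ in a bounded number of compact intervals, on which $\|F'\|\ge c>0$. Below, the constants in $\mathcal O(\cdot)$ depend only on $F$, $J$ and the removed arcs.

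Suppose that the held value is constant on a subinterval $[s,s+h)$ of one of these intervals. Then $\|F(s+h')-F(s)\|=\mathcal O(\rho)$ for every $h'\in[0,h)$. This norm is also at least $ch'/2$ for all $h'$ below a fixed constant. Hence $h=\mathcal O(\rho)$ when $\rho_0$ is small. In particular, the incomplete holding intervals at the ends contribute $\mathcal O(\rho^2)$.

On a complete holding interval $[s_k,s_k+h)$, Taylor's formula gives

$$e(s)=-(s-s_k)F'(s_k)+\mathcal O(\rho_0\rho).$$

By continuity, the tolerance is met with equality at the right endpoint. So

$$h\|F'(s_k)\|=\rho\|F(s_k)\|+\mathcal O(\rho_0\rho).$$

Since $\|F\|F'/\|F'\|$ is Lipschitz on the interval,

$$\int_{s_k}^{s_k+h}e\,ds=-\frac{h^2}2F'(s_k)+h\,\mathcal O(\rho_0\rho)=-\frac\rho2\int_{s_k}^{s_k+h}\|F\|\frac{F'}{\|F'\|}\,ds+h\,\mathcal O(\rho_0\rho).$$

Sum over the holding intervals. Apart from the removed arcs, the total remainder is $\mathcal O(\rho_0\rho)$, which is at most $\delta\rho/2$ for small $\rho_0$. ∎

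### B. Approximation by Dithers

**Lemma 4.** Every pair $(S,M)\in L^2$ satisfying (1) is an $L^2$ limit of pairs that satisfy Assumption 1 with some $N$.

*Proof:* Replace $S$ and $M$ by Fourier partial sums, which still have zero mean. Then add $\delta S^0$ to $S$, where $S^0_i(s)=\sin(3^is)$.

The Gram determinant of the functions $1,S_i,S_iS_j$ ($i\le j$) is now a polynomial in $\delta$. Its leading coefficient is the corresponding determinant for $S^0$. That determinant is nonzero, because the degrees $0$, $3^i$ and $3^i+3^j$ are distinct. Hence $N$ exists for all small $\delta\ne0$.

Finally, $\langle MS^\top\rangle$ is close to $I$, and replacing $M$ by $\langle MS^\top\rangle^{-1}M$ restores (1). ∎

## References

[1] M. Abdelgalil and J. I. Poveda. On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach. arXiv:2512.09113, 2025.

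[2] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[3] B. L. Chalmers and G. Lewicki. A proof of the Grünbaum conjecture. *Studia Mathematica*, 200:103–129, 2010.

[4] A. Ghaffari, M. Krstić, and D. Nešić. Multivariable Newton-based extremum seeking. *Automatica*, 48:1759–1767, 2012.

[5] B. Grünbaum. Projection constants. *Transactions of the American Mathematical Society*, 95:451–465, 1960.

[6] M. Krstić and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36:595–601, 2000.

[7] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić. Towards co-designed event-triggered extremum seeking. arXiv:2608.10246, 2026.

[8] L. Nachbin. A theorem of the Hahn–Banach type for linear transformations. *Transactions of the American Mathematical Society*, 68:28–46, 1950.

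[9] V. A. Plotnikov. Averaging of differential inclusions. *Ukrainian Mathematical Journal*, 31:454–457, 1979.

[10] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić. Event-triggered and periodic event-triggered extremum seeking control. *Automatica*, 174:112161, 2025.

[11] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang. Robust event-triggered extremum seeking: A small gain paradigm. arXiv:2612.06890, 2026.

[12] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and P. Tabuada. Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416, 2026.

[13] D. Rutovitz. Some parameters associated with finite-dimensional Banach spaces. *Journal of the London Mathematical Society*, 40:241–255, 1965.

[14] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52:1680–1685, 2007.

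[15] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, Harlow, 1989.

[16] H. Ye, Z. Huang, C. Fang, C. J. Li, and T. Zhang. Hessian-aware zeroth-order optimization for black-box adversarial attack. arXiv:1812.11377, 2018.
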